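# Finite Dimensional Matching without the Markov Property: Sharp Rates for Paths and Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Dimensional Matching (FDM) trains a Neural SDE by comparing it with the data at two time points. This identifies the path law when both processes are Markov, but for general processes no fixed number of time points does. We determine how much $k$ time points do identify. The data may be any Itô process with bounded coefficients, and the generator may be any continuous process with the same $k$-time marginals. We show that the two can be coupled to within a prescribed accuracy $\rho(t,x)$ for as long as $\int\rho^{-2}dt$ stays below a constant multiple of $k$. For Brownian data this threshold is sharp for every admissible $\rho$. It follows that the worst-case Wasserstein error on path space is of order $k^{-1/2}$. For elliptic data, however, the worst-case error in continuously monitored barrier probabilities is only $e^{-\Theta(k)}$. We also construct a scoring rule that reads fewer than four time points on average and is strictly proper for all continuous processes. From $N$ sparsely observed paths it learns all smooth barrier probabilities at a polynomial rate in $N$, whatever the latent dimension or network size.

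## 1 Introduction

A Neural SDE generates a time series by solving a stochastic differential equation in a latent space and applying a linear readout (Kidger et al., 2021). Zhang et al. (2025) proposed to train such models by *Finite Dimensional Matching* (FDM), which scores the joint law of the process at two random times. The objective is cheap, and they proved that it is strictly proper among continuous Markov processes.

The Markov assumption is restrictive. A readout of a latent diffusion is usually not Markov, and neither is a price with stochastic volatility. Zhang et al. leave its relaxation as an open direction. Using $k$ times instead of two does not restore strict propriety: for every $k$, there are processes other than Brownian motion that share all its $k$-time marginals (Föllmer et al., 2000). The question is therefore quantitative. *If a generator matches the data at every $k$ times, which properties of the path must it get right, and how accurately?*

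One might expect matching at $k$ times to be worth about as much as observing a grid of $k$ points. It is worth much more. Because all $k$-tuples are matched, resolution can be concentrated wherever the path makes it necessary. Accuracy $\rho$ costs $\rho^{-2}$ time points per unit time, and the total cost is essentially the only constraint.

Our contributions are the following.

- We prove a coupling theorem for all Itô processes with bounded coefficients, with a converse for Brownian motion at every accuracy profile (Theorems 2 and 3).
- We derive the sharp worst-case rates in Table 1.
- We give a variant of FDM with the same order of cost and no Markov assumption. Its score gap controls barrier probabilities polynomially (Theorems 8 and 9).

**Table 1.** Worst-case error of a generator that matches all $k$-time marginals. The middle column gives the classical discretization error for Brownian motion.

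| Quantity | Grid of $k$ points | Matching of order $k$ |
|---|---|---|
| Whole path, uniform norm | $\sqrt{\log k/k}$ | $\Theta(k^{-1/2})$ |
| Barrier probability, elliptic data | $k^{-1/2}$ | $e^{-\Theta(k)}$ |

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the main results and the algorithm. Section 5 treats stability and sample complexity, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Related Work

### 2.1 Scoring Rules and Neural SDEs

Kernel scores (Gneiting & Raftery, 2007; Gretton et al., 2012) allow generative models to be trained without an adversary. The signature kernel score of Issa et al. (2023) needs no Markov assumption, but its PDE solver has cost quadratic in the number of time steps. FDM removes this cost by restricting attention to Markov laws. Both propriety results are qualitative: they do not convert a small score gap into an error bound for a path functional. Piatti et al. (2026) instead fit a prescribed list of functionals, including crossing probabilities. Our score does not need the barriers to be specified in advance.

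### 2.2 Processes with Matching Marginals

One-time marginals of an Itô process can be reproduced by a Markovian SDE (Gyöngy, 1986; Brunick & Shreve, 2013). The closest work on higher orders is that of Föllmer et al. (2000), who construct *weak Brownian motions of order $k$*. Our results determine how far such a process can be from Brownian motion. Our barrier lower bound perturbs Wiener measure in the spirit of their construction.

The discrete analogue is bounded independence; see Benjamini et al. (2006) for random walks. We borrow truncated inclusion–exclusion from Linial & Nisan (1990) and Even et al. (1992). Matching marginals alone does not control a union of many events: two laws on $n$ bits can agree on all sets of $c\sqrt n$ coordinates and still be distinguished by the OR function (Bogdanov et al., 2016). A barrier event is a union over a continuum of times, so our proof must use the Itô structure.

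### 2.3 Adaptive Approximation of Paths

Interpolating Brownian motion at $k$ points has uniform error of order $\sqrt{\log k/k}$ (Ritter, 1990). Free knots remove the logarithm (Creutzig et al., 2007), but they are chosen with knowledge of the entire path. Refining near a boundary is the idea of the walk on spheres (Muller, 1956).

Grill et al. (2018) approximate the Brownian maximum to accuracy $\eta$ with $O(\log^2(1/\eta))$ adaptive queries, which corresponds to an error $e^{-c\sqrt k}$. Our proof also runs an adaptive search. The difference is that the search may ask whether *any* unseen fluctuation in an interval is large. No finite set of queries answers this question. We show that $k$-time marginals nevertheless determine the joint law of $ck$ such answers, up to an exponentially small error.

## 3 Preliminaries

**Background and Notation.** All processes are continuous, $\mathbb R^d$-valued, and indexed by $[0,1]$. We write $\mathbb P_X$ for the law of $X$ and $|\cdot|$ for the maximum norm. The distance $\mathcal W_1$ is the Wasserstein-1 distance for the uniform norm on paths. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and on the bound $\Lambda$ below. They may change from line to line.

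**Itô Processes.** For $\Lambda\ge1$, let $\mathcal I(\Lambda)$ be the class of processes, identified with their laws, of the form
$$Y_t=Y_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad |\mu_s|\le\Lambda,\quad \sigma_s\sigma_s^\top\preceq\Lambda^2I,\quad \mathbb E|Y_0|^{d+1}\le\Lambda^{d+1}.$$
The Brownian motion $W$ has any dimension, and $\mu,\sigma$ are progressively measurable for any filtration in which $W$ is Brownian. We call $Y$ *elliptic* if also $\sigma_s\sigma_s^\top\succeq\Lambda^{-2}I$. The class contains readouts of Neural SDEs with bounded coefficients, in any latent dimension. It also contains models with bounded rough or path-dependent volatility.

**Matching of Order $k$.** We write $X\sim_kY$ if $(X_{t_1},\dots,X_{t_k})$ and $(Y_{t_1},\dots,Y_{t_k})$ have the same law for all $t_1,\dots,t_k$. The FDM score is optimal exactly when $X\sim_2Y$.

**Dyadic Features.** For a dyadic interval $I=[I_-,I_+]\subseteq[0,1]$ with midpoint $I_\circ$, put $\ell_I=|I|^{1/2}$ and
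$$p_I(x)=\frac{(x_{I_-},x_{I_+})}{\ell_I},\qquad \xi_I(x)=\frac{2x_{I_\circ}-x_{I_-}-x_{I_+}}{\ell_I}.$$
Thus $\xi_I(x)=\int h_I\,dx$, where $h_I$ is the normalized Haar function. For continuous $x$, the Faber–Schauder expansion on $I$ reads
$$x=\operatorname{lin}_I(x)+\tfrac12\sum_{J\subseteq I}\ell_J\,\xi_J(x)\,\mathrm{tent}_J. \tag{1}$$
Here $\operatorname{lin}_I(x)$ interpolates the endpoint values, and $\mathrm{tent}_J$ has height one and support $J$. A *tree* is a finite nonempty set of dyadic intervals that is closed under taking parents.

**Scoring Rules.** We orient scores so that larger is better. A score $s$, with expected value $S(P,Q)=\mathbb E_{y\sim Q}\,s(P,y)$, is *strictly proper* if $S(P,Q)<S(Q,Q)$ whenever $P\ne Q$.

## 4 Finite Dimensional Matching of Order $k$

### 4.1 The Tracking Theorem

**Definition 1.** A *gauge* is a function $\rho:[0,1]\times\mathbb R^d\to(0,\infty)$ with
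$$|\rho(t,x)-\rho(s,y)|\le|t-s|^{1/2}+|x-y|.$$
Its *cost* along a path $y$ is $A_t(y)=\int_0^t\rho(s,y_s)^{-2}ds$.

For $L\ge1$, we say that $X$ *tracks $Y$ with budget $L$* if, for every gauge $\rho\ge e^{-L}$, there is a coupling under which
$$\mathbb P\Big(|X_t-Y_t|\le\rho(t,Y_t)\ \text{ for all }t\text{ with }A_t(Y)\le L\Big)\ge1-e^{-L}.$$

The coupling may depend on the gauge. Our main result says that the budget grows linearly in the number of matched times.

**Theorem 2.** *There is $C=C(d,\Lambda)$ with the following property. Let $Y\in\mathcal I(\Lambda)$, $L\ge1$ and $k\ge CL$. Then every continuous process $X\sim_kY$ tracks $Y$ with budget $L$.*

Neither process has to be Markov, $Y$ may be degenerate, and $X$ need not be a semimartingale. The next theorem shows that $\int\rho^{-2}$ is the correct cost for each individual gauge.

**Theorem 3.** *Let $W$ be a standard Brownian motion in $\mathbb R$. There are absolute constants $c,C>0$ such that, for every $k\ge1$ and every gauge $\rho\ge e^{-k}$, some continuous $X\sim_kW$ satisfies, under every coupling,*
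$$\mathbb P\Big(A_1(W)\ge Ck,\ \text{ and }\ |X_t-W_t|\le c\rho(t,W_t)\text{ for all }t\text{ with }A_t(W)\le Ck\Big)\le e^{-k}.$$

### 4.2 Paths, Barriers, and Stopping

A constant gauge spreads the budget evenly over the path.

**Corollary 4.** *Let $Y\in\mathcal I(\Lambda)$. Suppose that $X$ tracks $Y$ with budget $L$, and that $X\sim_2Y$ or $X\in\mathcal I(\Lambda)$. Then $\mathcal W_1(\mathbb P_X,\mathbb P_Y)\le CL^{-1/2}$. In particular, for $k\ge2$,*
$$\sup_{X\sim_kY}\mathcal W_1(\mathbb P_X,\mathbb P_Y)\le Ck^{-1/2}.$$
*For one-dimensional Brownian motion the supremum is at least $ck^{-1/2}$.*

For a barrier it is better to spend the budget near the boundary. A *smooth barrier* is a function $\Phi=\min_{i\le q}\Phi_i$, where each $\Phi_i\in C^{1,2}([0,1]\times\mathbb R^d)$ satisfies two conditions:

- $\partial_t\Phi_i$, $\nabla\Phi_i$ and $\nabla^2\Phi_i$ are bounded by $M$;
- $|\nabla\Phi_i|\ge1/M$ wherever $|\Phi_i|\le1$.

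This covers moving barriers, double barriers, polyhedra and bounded smooth domains. With $\inf\emptyset=\infty$, define the exit time and the exit data by
$$\tau(x)=\inf\{t\le1:\Phi(t,x_t)\le0\},\qquad \zeta(x)=\big(\mathbf 1\{\tau(x)\le1\},\ \tau(x)\wedge1,\ x_{\tau(x)\wedge1}\big).$$

**Corollary 5.** *Let $Y\in\mathcal I(\Lambda)$ be elliptic and let $\Phi$ be a smooth barrier. Constants may now also depend on $q$ and $M$. If $X$ tracks $Y$ with budget $L$, then some coupling satisfies*
$$\mathbb P\big(|\zeta(X)-\zeta(Y)|>Ce^{-cL}\big)\le Ce^{-cL}.$$
*In particular,*
$$\sup_{X\sim_kY}\big|\mathbb P(\tau(X)\le1)-\mathbb P(\tau(Y)\le1)\big|\le Ce^{-ck}.$$
*For one-dimensional Brownian motion and $\Phi(t,x)=1-x$, the supremum is at least $e^{-Ck}$.*

The exponential bound therefore holds for every bounded Lipschitz function of $\zeta$, including knock-out payoffs with rebates. Taking $\Phi=u-x^1$ and varying $u$, it also holds for the Kolmogorov distance between the laws of the maximum.

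These couplings are not causal, and the results do not extend to optimal stopping.

**Proposition 6.** *For every $k$ there are a continuous $X\sim_kW$ and a stopping time $T\le1$ of the filtration of $X$ such that $\mathbb EX_T=1/(2\sqrt\pi)$. For $W$ itself, every such expectation is zero.*

### 4.3 Tree FDM Algorithm

The proof of Theorem 2 compares the processes through dyadic trees, with each interval measured at its own scale. This suggests how to sample the times.

Draw a random tree $\mathcal U$ by starting from $[0,1]$ and keeping each child of a kept interval independently with probability $1/16$. A given tree has probability
$$\pi(\mathcal U)=15\,(15/256)^{|\mathcal U|}.$$
It involves $|\mathcal U|+2$ time points, which is $22/7$ on average.

**Definition 7.** Let $\kappa(u,v)=\frac12(1+e^{-|u-v|})$. Put $\kappa_{\mathcal U}(x,y)=\prod_\phi\kappa(\phi(x),\phi(y))$, where $\phi$ runs over the $3d|\mathcal U|$ coordinates of $(p_I,\xi_I)_{I\in\mathcal U}$. With $X,X'$ independent of law $P$, the *tree score* is
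$$\bar s(P,y)=\mathbb E_{\mathcal U\sim\pi}\,s_{\mathcal U}(P,y),\qquad s_{\mathcal U}(P,y)=\mathbb E\,\kappa_{\mathcal U}(X,y)-\tfrac12\mathbb E\,\kappa_{\mathcal U}(X,X').$$
We write $\bar S$ for its expected value and $\Delta(P,Q)=\bar S(Q,Q)-\bar S(P,Q)$ for the score gap.

**Algorithm 1 (Tree FDM).** Repeat the following steps.

1. Simulate paths $x^1,\dots,x^B$ from the model.
2. Draw data paths $y^1,\dots,y^B$, each with its own tree $\mathcal U_j\sim\pi$.
3. Take an ascent step on the unbiased estimate
$$\frac1{B^2}\sum_{i,j}\kappa_{\mathcal U_j}(x^i,y^j)-\frac1{2B(B-1)}\sum_{i\ne j}\kappa_{\mathcal U_j}(x^i,x^j).$$

Apart from simulation, a step has expected cost $O(dB^2)$, as in FDM. If the data lie on a grid of $D=2^j$ steps, the trees that leave the grid have total probability at most $D^{-3}$. Discarding them changes $\Delta$ by at most $D^{-3}$.

## 5 Theoretical Properties

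### 5.1 Stability

Strict propriety of the tree score is easy, since every tree has positive probability. The substance of the next theorem is its quantitative part.

**Theorem 8.** *The tree score is strictly proper on the class of all continuous processes. Moreover, there is $C=C(d,\Lambda)$ such that, for $X,Y\in\mathcal I(\Lambda)$ and $L\ge1$,*
$$\Delta(\mathbb P_X,\mathbb P_Y)\le e^{-CL}\quad\Longrightarrow\quad X\text{ tracks }Y\text{ with budget }L.$$

By Corollary 5, for elliptic $Y$ the error in every smooth barrier probability is at most $C\Delta^c$. The order $\log(1/\Delta)$ of the budget cannot be improved (Appendix D).

### 5.2 Sample Complexity

Let $Y^1,\dots,Y^N$ be independent copies of $Y$, each observed only at the times of its own independent tree $\mathcal U_i\sim\pi$. Put $\hat S_N(P)=N^{-1}\sum_is_{\mathcal U_i}(P,Y^i)$.

**Theorem 9.** *Let $Y\in\mathcal I(\Lambda)$ and $N\ge N_0(d,\Lambda)$. With probability at least $1-1/N$, every $P\in\mathcal I(\Lambda)$ with*
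$$\hat S_N(P)\ge\hat S_N(\mathbb P_Y)-N^{-1/2}$$
*tracks $Y$ with budget $c\log N$. If $Y$ is elliptic, every such $P$ gives all smooth barrier probabilities to within $CN^{-c}$, with constants depending only on $d,\Lambda,q,M$.*

The bound does not involve the number of parameters, the latent dimension, or any smoothness of the coefficients.

## 6 Conclusion, Limitations, and Future Work

Without the Markov property, matching $k$-time marginals determines a path law up to a resolution budget of order $k$. This gives square-root accuracy for the whole path and exponential accuracy for barriers. The tree score turns these bounds into finite-sample guarantees at the cost of FDM.

Our constants are far from optimal, so the exponent in Theorem 9 is small. We have not tested the algorithm, and we do not analyze its optimization. The coefficients must be bounded, which excludes untruncated lognormal volatility. The lower bounds are worst-case statements, and smooth latent models may admit faster Wasserstein rates. It would also be useful to find an equally cheap score that controls optimal stopping.

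## A Proof of Theorem 2

We define a search that examines at most $m$ dyadic intervals and records a discrete transcript. With high probability, the transcript locates the path to within the gauge until a cost of order $m$ has been spent. We then show that the transcripts of $X$ and $Y$ are close in total variation.

### A.1 A Tail Bound

**Lemma 10.** *Let $Y\in\mathcal I(\Lambda)$, let $g_1,\dots,g_n$ be orthonormal in $L^2[0,1]$, and let $u_1,\dots,u_n\ge0$. Then*
$$\mathbb P\Big(\Big|\int g_a\,dY\Big|\ge u_a\text{ for all }a\ \Big|\ Y_0\Big)\le\prod_a2d\,e^{-u_a^2/(8\Lambda^2)}.$$

*Proof.* Factors with $u_a<2\Lambda$ exceed one, so we discard those indices. The drift contributes at most $\Lambda\le u_a/2$ to the $a$-th integral. On the event in question there are therefore signed coordinate vectors $v_a$ such that $g=\sum_au_ag_av_a$ satisfies
$$\int g^\top\sigma\,dW\ge\tfrac12\sum_au_a^2.$$
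For fixed $(v_a)$, this martingale has quadratic variation at most $\Lambda^2\sum_au_a^2$. Apply the exponential martingale inequality, and take a union bound over the $2d$ choices for each $v_a$. ∎

Fix $\varepsilon=2^{-61}$ and an integer $\theta\ge2$ with $2d\,e^{-\theta^2/(32\Lambda^2)}\le\varepsilon$. Put $K=13\theta$.

### A.2 The Search

A *reading* of a continuous path $x$ is an array $(\hat p_I,\hat\xi_I)_I$ with $|\hat p_I-p_I(x)|\le1$ and $|\hat\xi_I-\xi_I(x)|\le1$ for all $I$. We use two readings.

- The *exact reading* consists of the features themselves.
- The *random reading* replaces each coordinate $u$ by $\lfloor u+U\rfloor$, using independent uniform variables $U\in[0,1]$. The result equals $z\in\mathbb Z$ with probability $(1-|u-z|)_+$.

A pair $(I,J)$ of dyadic intervals with $J\subseteq I$ has *weight* $w(I,J)=1+\log_2(|I|/|J|)$. It is an *alarm* if $|\hat\xi_J|>\theta w(I,J)$. The interval $I$ is *rough* if some pair $(I,J)$ is an alarm, and *calm* otherwise.

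Let $\hat x^I$ be the affine function on $I$ with endpoint values $\ell_I\hat p_I$. If $I$ is calm, then $|\xi_J(x)|\le2\theta w(I,J)$ for all $J\subseteq I$. Since $\sum_{i\ge0}(i+1)2^{-i/2}<12$, expansion (1) gives
$$|x-\operatorname{lin}_I(x)|\le12\theta\ell_I\quad\text{and}\quad|x-\hat x^I|\le K\ell_I\quad\text{on }I. \tag{2}$$

Fix a gauge $\rho\ge e^{-L}$ and set $m=810K^2\lceil L\rceil$. Then $m$ is a multiple of $10$, and
$$\rho\ge3K\,2^{-m/20}. \tag{3}$$

The search starts at $[0,1]$ and proceeds depth first, taking left children first. It *accepts* the interval $I$ under examination if
$$I\text{ is calm}\quad\text{and}\quad\rho(t,\hat x^I_t)\ge3K\ell_I\ \text{ for all }t\in I.$$
Otherwise it *splits* $I$ into its two children. It halts when no interval is pending or when $m$ intervals have been examined.

The examined intervals form a tree $\mathcal T$. This tree is determined by the sequence of accept and split decisions, and there are at most $2^m$ such sequences. The accepted intervals tile an initial segment $[0,t_*]$, with $t_*=0$ if there are none. By (2),
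$$\rho(t,x_t)\ge2K\ell_I\ \text{ on every accepted }I,\qquad\text{and hence}\qquad A_{t_*}(x)\le m. \tag{4}$$

Call $I$ *steep* if $|x_{I_+}-x_{I_-}|>\theta\ell_I$. An accepted interval is *good* if it is not steep and has a calm parent. The search is *regular* if at most $m/10$ examined intervals are rough and at most $m/10$ accepted intervals are steep.

**Lemma 11.** *On every good interval $I$ we have $\rho(t,x_t)\le9K\ell_I$. If the search is regular and $t_*<1$, then there are at least $m/10$ good intervals, and $A_{t_*}(x)\ge L$.*

*Proof.* Let $I$ be good, with parent $P$. Since $P$ is calm and was split, (2) gives a time $s\in P$ with $\rho(s,x_s)\le4K\ell_P$. The increment of $x$ over $P$ equals twice its increment over $I$, plus or minus $\ell_P\xi_P(x)$. Its size is thus at most $4\theta\ell_P$. By (2), the oscillation of $x$ on $P$ is at most $28\theta\ell_P$. Hence, for $t\in I$,
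$$\rho(t,x_t)\le(4K+28\theta+1)\ell_P\le9K\ell_I.$$

If $t_*<1$, exactly $m$ intervals were examined. Let $n$ of them be accepted. At most $n$ split intervals lie inside $[0,t_*]$, because their midpoints are distinct right endpoints of accepted intervals.

Every other split interval has $t_*\in[I_-,I_+)$, so there is at most one of each length $2^{-j}$. By (3), those with $j\ge m/10$ are rough. For a regular search this gives $m\le2n+m/5$, that is, $n\ge2m/5$.

At most $m/10$ accepted intervals are steep, and at most $m/5$ have a rough parent. At least $m/10$ are therefore good, and each contributes at least $(9K)^{-2}$ to $A_{t_*}(x)$. ∎

For a finite set $S$ of pairs, let $w(S)$ be the sum of their weights.

**Lemma 12.** *Let $Y\in\mathcal I(\Lambda)$, with either reading. For every finite set $S$ of pairs,*
$$\mathbb P(\text{all pairs in }S\text{ are alarms})\le\varepsilon^{w(S)}. \tag{5}$$
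*The search is regular with probability at least $1-8^{-m}$.*

*Proof.* For each $J$ that occurs as a second entry in $S$, let $w_J$ be the largest weight of a pair $(I,J)\in S$. The event forces $|\xi_J(Y)|\ge\theta w_J/2$ for each such $J$. By Lemma 10, its probability is at most $\prod_J\varepsilon^{w_J^2}$. Pairs with the same $J$ have distinct positive integer weights, whose sum is at most $w_J^2$. This proves (5).

For fixed $I$ we have $\sum_{J\subseteq I}\varepsilon^{w(I,J)}\le2\varepsilon$. Thus $n$ given distinct intervals are all rough with probability at most $(2\varepsilon)^n$. By Lemma 10, $n$ given intervals with disjoint interiors are all steep with probability at most $\varepsilon^n$. A union bound over decision sequences and subsets of size $m/10$ bounds the probability of irregularity by $2\cdot4^m(2\varepsilon)^{m/10}\le8^{-m}$. ∎

### A.3 Comparing Transcripts

We now use the random reading. The *transcript* $\omega$ lists, for each examined interval $I$, the integer vectors $\hat p_I,\hat\xi_I$ and whether $I$ is rough. It determines all decisions of the search. Let $Q_X$ and $Q_Y$ be its laws for $X$ and $Y$.

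**Lemma 13.** *If $Y\in\mathcal I(\Lambda)$, then $\sum_\omega Q_Y(\omega)^{1/2}\le C_0^m$ for some $C_0=C_0(d,\Lambda)$.*

*Proof.* There are at most $4^m$ choices of the decisions and roughness indicators. Fix one. Fix also the root value $\hat p_{[0,1]}=(z,z+v)$ and the vectors $(\hat\xi_I)_{I\in\mathcal T}$.

The feature $p_I$ of a left or right child is a fixed linear function of its parent's features. Given the parent's reading, there are therefore at most $C$ possible values of $\hat p_I$. So at most $C^m$ transcripts are compatible with the fixed data.

Put $\Gamma(v)=2d\exp(-(|v|-2)_+^2/(8\Lambda^2))$. Apply Lemma 10 to the constant function and the Haar functions. Each compatible transcript has probability at most
$$\mathbb P(|Y_0-z|\le1)\,\Gamma(v)\prod_{I\in\mathcal T}\Gamma(\hat\xi_I).$$
We have $\sum_{v\in\mathbb Z^d}\Gamma(v)^{1/2}\le C$. Cauchy–Schwarz with weights $(1+|z|)^{d+1}$ gives $\sum_z\mathbb P(|Y_0-z|\le1)^{1/2}\le C$. Summing proves the claim. ∎

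Set $r=C_1m$, where the positive integer $C_1=C_1(d,\Lambda)$ is so large that $(5e^{-r})^{1/2}C_0^m\le8^{-m}$. Suppose that
$$|Q_X(\omega)-Q_Y(\omega)|\le5e^{-r}\quad\text{for all }\omega. \tag{6}$$
Since $\min(a,b)\le\sqrt{ab}$, Lemma 13 then gives
$$d_{\rm TV}(Q_X,Q_Y)\le\sum_\omega\min\{Q_Y(\omega),5e^{-r}\}\le8^{-m}. \tag{7}$$

To establish (6), fix a possible transcript $\omega$ with tree $\mathcal T$. Let $G$ be the event that the readings on $\mathcal T$ are those listed in $\omega$. Let $\mathcal E$ be the set of all pairs $(I,J)$ with $I\in\mathcal T$, and let $\mathcal A\subseteq\mathcal E$ be the random set of alarms among them.

**Lemma 14.** *There are coefficients $a_S\in\{0,\pm1\}$, depending only on $\omega$, with the following property. If a continuous process $Z$ satisfies (5) for all $|S|\le r$, then*
$$\Big|Q_Z(\omega)-\sum_{S\subseteq\mathcal E,\ |S|<r}a_S\,\mathbb P_Z(G,\ S\subseteq\mathcal A)\Big|\le e^{-r},$$
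*and the series converges absolutely. Here $\mathbb P_Z$ includes the rounding randomness.*

*Proof.* By (5), $\mathbb E\binom{|\mathcal A|}{j}\le(2\varepsilon m)^j/j!$ for $j\le r$. This gives absolute convergence and shows that $\mathcal A$ is finite almost surely.

The transcript equals $\omega$ exactly when $G$ holds and the roughness indicators on $\mathcal T$ are the prescribed ones. Let $f(\mathcal A)\in\{0,1\}$ indicate the latter condition.

Write $\mathcal A_I$ for the set of alarms with first entry $I$. The indicator that $I$ is calm equals $\sum_{S\subseteq\mathcal A_I}(-1)^{|S|}$. The indicator that it is rough equals $\sum_{\emptyset\ne S\subseteq\mathcal A_I}(-1)^{|S|+1}$. Different intervals $I$ involve disjoint sets of pairs. Multiplying therefore gives $f(\mathcal A)=\sum_{S\subseteq\mathcal A}a_S$ with $a_S\in\{0,\pm1\}$.

Put $n=|\mathcal A|$. Restricting the sum to $|S|<r$ causes no error if $n<r$. If $n\ge r$, we use $\binom nj\le\binom nr\binom rj$ to bound the error by
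$$1+\sum_{j<r}\binom nj\le2^r\binom nr.$$
The expectation of the right side is at most $(4e\varepsilon m/r)^r\le e^{-r}$. ∎

*Proof of Theorem 2.* Let $k\ge3(m+r)$, which holds if $k\ge CL$. For $|S|\le r$, the probabilities of $\{S\subseteq\mathcal A\}$ and $G\cap\{S\subseteq\mathcal A\}$ involve at most $3(m+r)$ times. They are thus the same for $X$ and $Y$. Lemma 14 applies to both processes and gives (6), hence (7).

Couple the transcripts maximally, and then draw each path and its reading conditionally on its transcript. With probability at least $1-2\cdot8^{-m}\ge1-e^{-L}$, the transcripts agree and the search for $Y$ is regular.

On this event, both paths lie within $K\ell_I$ of the same affine function on each accepted interval $I$. By (4),
$$|X_t-Y_t|\le2K\ell_I\le\rho(t,Y_t)\qquad(t\in I).$$
By Lemma 11, either $t_*=1$ or $A_{t_*}(Y)\ge L$. Since $A_t(Y)$ is strictly increasing, the accepted intervals cover every $t$ with $A_t(Y)\le L$. ∎

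## B Proof of Theorem 3

We use a standard fact about small sample spaces. A law on $\{\pm1\}^n$ is *$k$-wise uniform* if any $k$ coordinates are independent uniform signs.

**Lemma 15.** *If $n\ge10k$, some $k$-wise uniform law $\nu$ on $\{\pm1\}^n$ has a support $\mathcal C$ with $|\mathcal C|\le2^{n/2}$.*

*Proof.* The condition says that every nonempty product of at most $k$ distinct coordinates has mean zero. The uniform law satisfies it. By Carathéodory's theorem, so does a law with at most $\sum_{j\le k}\binom nj\le(en/k)^k\le2^{n/2}$ atoms. ∎

*Construction.* Take $d=\Lambda=1$ and $L=k$. Run the search on the exact reading of a Brownian motion $B$. Recall that $B_1$ and the coefficients $\xi_J(B)$ are independent standard Gaussians.

Let $\mathcal G$ be generated by $B_1$, all magnitudes $|\xi_J(B)|$, the decision sequence, and the signs of $\xi_I(B)$ for split intervals $I$. The decision at $I$ depends only on $B_1$, the magnitudes, and the signs at strict ancestors of $I$. All these ancestors were split. Given $\mathcal G$, the remaining signs are therefore independent and uniform. Regularity, $t_*$, and the set of good intervals are $\mathcal G$-measurable.

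If the search is irregular or $t_*=1$, put $X=B$. Otherwise take the first $m/10$ good intervals and divide each into $256$ equal dyadic intervals. Call this family $\mathcal J$, and let $n=256m/10$ be its size. Obtain $X$ from $B$ by replacing the signs of $(\xi_J)_{J\in\mathcal J}$, in left-to-right order, with an independent sample from $\nu$.

Condition on $\mathcal G$ and on all signs outside $\mathcal J$. The value of the path at any one time then depends on at most one sign in $\mathcal J$. Hence $X\sim_kB$.

The modification changes neither the magnitudes nor the values at endpoints of examined intervals. The search on $X$ thus has the same decisions and good intervals as the search on $B$, and one is regular exactly when the other is.

*Failure of tracking.* Couple $X$ with a Brownian motion $W$ in any way. Let $F$ be the event in Theorem 3, with $Ck=5m$ and a constant $c\le1/2$ chosen below. On $F$, define $T$ by $A_T(W)=5m$. For $t\le T$, the Lipschitz property of the gauge gives
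$$\tfrac12\rho(t,W_t)\le\rho(t,X_t)\le2\rho(t,W_t).$$
So $A_T(X)\ge5m/4$, and (4) implies $t_*<T\le1$.

Suppose also that the search is regular. By Lemma 11, $|X-W|\le18cK\ell_I$ on each good interval $I$. For a small enough absolute constant $c$, it follows that $|\xi_J(X)-\xi_J(W)|\le1/10$ for all $J\in\mathcal J$. Consequently, some $v\in\mathcal C$ satisfies
$$v_J\,\xi_J(W)\ge-1/10\quad\text{for all }J\in\mathcal J.$$
For fixed $\mathcal J$ and $v$, this has probability at most $0.6^n$. There are at most $4^m$ possible families $\mathcal J$. Therefore
$$\mathbb P(F)\le8^{-m}+4^m(0.6\sqrt2)^n\le2\cdot8^{-m}\le e^{-k}.\qquad∎$$

## C Proofs for Paths, Barriers, and Stopping

### C.1 Proof of Corollary 4

The gauge $\rho\equiv L^{-1/2}$ gives $\|X-Y\|_\infty\le L^{-1/2}$ outside an event of probability $e^{-L}$. Both processes satisfy $\mathbb E|Z_t-Z_s|^4\le C|t-s|^2$ and $\mathbb E|Z_0|^2\le C$. Kolmogorov's criterion then gives $\mathbb E\|Z\|_\infty^2\le C$. By Cauchy–Schwarz, the exceptional event contributes at most $Ce^{-L/2}$ to the expected distance.

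The bound in terms of $k$ follows from Theorem 2 for large $k$, and from the moment bound for the remaining $k\ge2$.

For the lower bound, apply Theorem 3 to $\rho\equiv(Ck)^{-1/2}$, which is admissible for large $k$. Smaller $k$ are covered because the supremum is nonincreasing in $k$. ∎

### C.2 Proof of Corollary 5

In this subsection constants may also depend on $q$ and $M$. By Itô's formula, each $U^i_t=\Phi_i(t,Y_t)$ has a drift $\beta_t$ and a quadratic variation rate $a_t$ with
$$|\beta_t|\le C,\qquad a_t\le C,\qquad a_t\ge a_0>0\ \text{ whenever }|U^i_t|\le1.$$
We need three supermartingale estimates of a classical type.

**Lemma 16.** *Let $U=U^i$ and $T^i_\pm=\inf\{t:U_t\le\pm2\eta\}$. There is $\alpha>0$ such that, for all sufficiently small $\eta$:*

*(a) $\mathbb P\big(\int_0^{T^i_-\wedge1}(U_t+3\eta)^{-2}dt>C\log(1/\eta)\big)\le\eta$;*

*(b) $\mathbb P\big(T^i_+\le1-\sqrt\eta,\ \ T^i_->T^i_++\sqrt\eta\big)\le C\sqrt\eta$;*

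*(c) $\mathbb P(|U_1|\le\eta)\le C\eta^\alpha$.*

*Proof.* (a) Put $v=U+3\eta$, and choose $r_0\le1/2$ with $|\beta|r_0\le a_0/8$. Let $\varphi$ be a nondecreasing $C^2$ function on $(0,\infty)$ that equals $\sqrt v$ on $(0,r_0]$ and is constant on $[1,\infty)$. With $\lambda=a_0/16$,
$$\beta\varphi'(v)+\tfrac a2\varphi''(v)\le(C-\lambda v^{-2})\varphi(v).$$
So on $\{T^i_->0\}$ the process $\varphi(v_t)\exp(\lambda\int_0^tv_s^{-2}ds-Ct)$, stopped at $T^i_-$, is a supermartingale. Up to that time $\varphi(v_t)\ge\sqrt\eta$. Hence
$$\mathbb E\exp\Big(\lambda\int_0^{T^i_-\wedge1}v_s^{-2}ds\Big)\le C\eta^{-1/2},$$
and Markov's inequality applies.

(b) Put $v=U+2\eta$ and $f(v)=1-e^{-bv}$. For a large constant $b$, we have $\beta f'+\frac a2f''\le-c$ while $v\in[0,1]$. Work on the event that $T^i_+\le1-\sqrt\eta$ and $v_{T^i_+}>0$. Let $R$ be the first time after $T^i_+$ at which $v$ leaves $(0,1)$, capped at $T^i_++\sqrt\eta$.

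Optional stopping bounds the conditional mean of $f(v_R)+c(R-T^i_+)$ by $4b\eta$. On the event in (b), either $v_R=1$ or $R-T^i_+=\sqrt\eta$. Markov's inequality gives the claim.

(c) Let $\bar a$ be twice the upper bound on $a$. Put $s=1-t+\eta^2$, $y=u^2/(\bar as)$ and $\psi(t,u)=s^{-\alpha/2}e^{-y/2}$. Using $|\beta u|/\bar a\le y/8+2\beta^2s/\bar a$, we get
$$\Big(\partial_t+\beta\partial_u+\frac a2\partial_u^2\Big)\psi=\frac\psi s\Big[\frac{\alpha-y}2+\frac{a(y-1)}{2\bar a}-\frac{\beta u}{\bar a}\Big]\le\frac\psi s\Big[\frac\alpha2-\frac y8-\frac a{2\bar a}\Big]+C\psi.$$
The last bracket is nonpositive for small $\alpha$, since $a\ge a_0$ if $|u|\le1$ and $y\ge1/(2\bar a)$ otherwise. Hence $\mathbb E\psi(1,U_1)\le C$. Finally, $\psi(1,u)\ge c\eta^{-\alpha}$ for $|u|\le\eta$. ∎

*Upper bound.* We may assume that $L$ is large. Let $\eta=e^{-c_0L}$ for a small constant $c_0$. Choose $\gamma\in(0,1]$ so that $4\gamma\Phi$ is 1-Lipschitz for $|t-s|+|x-y|$, and define
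$$\rho(t,x)=\gamma\min\Big\{\max\big(\Phi(t,x)+3\eta,\ \eta\big),\ \ \sqrt{1-t}+\eta\Big\}.$$
This is a gauge, and $\rho\ge\gamma\eta\ge e^{-L}$.

Put $V_t=\Phi(t,Y_t)$ and $T_\pm=\min_iT^i_\pm$. Before $T_-$,
$$\rho(t,Y_t)^{-2}\le\gamma^{-2}\Big(\sum_i(U^i_t+3\eta)^{-2}+\frac1{1-t+\eta^2}\Big).$$
By Lemma 16(a), $A_{T_-\wedge1}(Y)\le Cc_0L\le L$ outside an event of probability $q\eta$. Under the tracking coupling, with probability at least $1-q\eta-e^{-L}$, we therefore have for all $t\le T_-\wedge1$
$$|X_t-Y_t|\le\rho(t,Y_t),\qquad|\Phi(t,X_t)-V_t|\le\tfrac14\max(V_t+3\eta,\eta).$$
Thus $\Phi(t,X_t)$ is positive before $T_+$, and it is negative at $T_-$ if $T_-\le1$. Both $\tau(X)$ and $\tau(Y)$ lie in $[T_+,T_-]$.

If $T_+=\infty$, neither path exits and $|X_1-Y_1|\le\eta$.

Now suppose $T_+\le1$. By Doob's inequality, outside an event of probability $C\eta^{1/4}$, the path $Y$ stays within $\eta^{1/8}$ of $Y_{T_+}$ on $[T_+,(T_++\sqrt\eta)\wedge1]$. There are two cases.

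- If $T_+>1-\sqrt\eta$, then some $U^i$ equals $2\eta$ at $T_+$, so $|U^i_1|\le C\eta^{1/8}$. By Lemma 16(c), this case has probability at most $C\eta^{\alpha/8}$.
- If $T_+\le1-\sqrt\eta$, then Lemma 16(b) gives $T_-\le T_++\sqrt\eta$ outside an event of probability $C\sqrt\eta$. Both paths then exit in this window, on which $\rho(t,Y_t)\le C\eta^{1/8}$. Hence $|\zeta(X)-\zeta(Y)|\le C\eta^{1/8}$.

This proves the first claim. The second follows from Theorem 2.

*Lower bound.* Divide $[0,1]$ into $n=k+1$ equal intervals. Let $F_i$ indicate that $W<1$ throughout the $i$-th interval, and let $q_i$ be its conditional mean given the grid values. Let $X$ have density
$$1+\prod_{i=1}^n(F_i-q_i)\ \ge0$$
with respect to Wiener measure.

Given the grid values, the $n$ bridges are independent. Any $k$ times miss the interior of some interval, whose factor has conditional mean zero. So this is a probability density and $X\sim_kW$. The survival probability of $X$ exceeds that of $W$ by
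$$\mathbb E\prod_iF_i(F_i-q_i)=\mathbb E\prod_iq_i(1-q_i).$$

Put $D_i=\sqrt n(1-W_{i/n})$. By the reflection principle, $q_i=1-e^{-2D_{i-1}D_i}$ when $D_{i-1},D_i>0$. The event $\{D_1,\dots,D_n\in[1,2]\}$ has probability at least $e^{-Cn}$. On it, $q_1(1-q_1)\ge ce^{-4\sqrt n}$ and $q_i(1-q_i)\ge c$ for $i\ge2$. The excess is therefore at least $e^{-Ck}$. ∎

### C.3 Proof of Proposition 6

Choose $k+1$ dyadic subintervals $J$ of $[0,1/2]$ with disjoint interiors. Let $\chi$ be the product of the signs of their coefficients $\xi_J(W)$. Put $X=W$ on $[0,1/2]$. For $t\ge1/2$, put $V_t=W_t-W_{1/2}$ and
$$X_t=W_{1/2}+\chi\operatorname{sgn}(V_1)\,V_t.$$

Any $k$ times miss the interior of one chosen interval. Hence $\chi$ is a uniform sign, jointly independent of $V$, of $W_{1/2}$, and of the values of $W$ at those times. This gives $X\sim_kW$.

The sign $\chi$ is known at time $1/2$. Let $T=1$ if $\chi=1$, and $T=1/2$ otherwise. Then $\mathbb EX_T=\frac12\mathbb E|V_1|=1/(2\sqrt\pi)$. ∎

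## D Proof of Stability

*Strict propriety.* Let $\mathsf M_{\mathcal U}(P)$ be the kernel mean embedding of the law of the features on $\mathcal U$. Expanding the square gives
$$\Delta(P,Q)=\tfrac12\sum_{\mathcal U}\pi(\mathcal U)\,\|\mathsf M_{\mathcal U}(P)-\mathsf M_{\mathcal U}(Q)\|^2. \tag{8}$$
The reproducing kernel Hilbert space of $\kappa$ consists of the functions $b+g$ with $b\in\mathbb R$ and $g\in H^1(\mathbb R)$. Its squared norm is $2b^2+\int(g^2+g'^2)$. The space of the product kernel contains all tensor products of these functions, and their norms multiply.

These tensor products determine probability laws. So $\Delta(P,Q)=0$ forces equal joint laws at all dyadic times, and continuity gives $P=Q$.

*Tracking.* Write $\Delta=\Delta(\mathbb P_X,\mathbb P_Y)$. By the proof of Theorem 2, it suffices to establish (6).

Call an event a *cylinder over $\mathcal U$* if it prescribes some coordinates of the random reading on $\mathcal U$. Its conditional probability given the path is a tensor product of functions $1$ and $(1-|u-z|)_+$, each of norm at most $2$. Since $\pi(\mathcal U)\ge18^{-|\mathcal U|}$, equation (8) shows that every cylinder $E$ over $\mathcal U$ satisfies
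$$|\mathbb P_X(E)-\mathbb P_Y(E)|\le C^{|\mathcal U|}\sqrt\Delta. \tag{9}$$

Both processes satisfy (5), so Lemma 14 applies to each, with a total error of $2e^{-r}$. We split the series in that lemma according to $w(S)$. Since $\sum_{J\subseteq I}4^{-w(I,J)}=1/2$, the sum over finite sets of pairs satisfies
$$\sum_{S\subseteq\mathcal E}4^{-w(S)}\le e^{m/2}. \tag{10}$$
For either process, the terms with $w(S)>r$ therefore contribute at most $(4\varepsilon)^re^{m/2}\le e^{-r}$.

By (10), at most $4^re^{m/2}$ sets have $w(S)\le r$. Fix one. For a pair $(I,J)\in S$ of weight $w$, the alarm indicator equals
$$1-\sum_{v\in\mathbb Z^d,\ |v|\le\theta w}\mathbf 1\{\hat\xi_J=v\},$$
which has at most $C^w$ terms. Let $\mathcal U$ consist of $\mathcal T$ and all dyadic intervals between $J$ and $I$, for $(I,J)\in S$. This is a tree with at most $m+r$ intervals. The indicator of $G\cap\{S\subseteq\mathcal A\}$ is a signed sum of at most $C^r$ indicators of cylinders over $\mathcal U$.

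By (9) and $m\le r$, we conclude that
$$|Q_X(\omega)-Q_Y(\omega)|\le4e^{-r}+C^r\sqrt\Delta.$$
Since $r\le CL$, this gives (6) when $\Delta\le e^{-C'L}$ for a large enough $C'$. ∎

*Sharpness of the logarithm.* Take $d=1$ and divide $[0,1]$ into $n=10k$ equal intervals. On the $i$-th interval, let the volatility be $1$ on one half and $0$ on the other, in an order chosen by a sign $v_i$. Let $Y$ and $X$ be the resulting driftless processes started at zero. The signs are independent of the noise, and are uniform for $Y$ and drawn from the law $\nu$ of Lemma 15 for $X$.

Both processes lie in $\mathcal I(1)$. The integrated variance at any one time depends on at most one sign, so $X\sim_kY$. By (8),
$$\Delta\le\pi(|\mathcal U|>k-2)\le Ce^{-ck}.$$

If $\|X-Y\|_\infty\le cn^{-1/2}$, then for some $v\in\mathcal C$ the increments of $Y$ are at most $2cn^{-1/2}$ in size on all the halves to which $v$ assigns volatility $0$. For small $c$, this has probability at most $2^{n/2}0.6^n<1/2$. The constant gauge now shows that the tracking budget is at most $Ck$.

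## E Proof of Sample Complexity

Define
$$\hat\pi(\mathcal U)=\frac1N\sum_i\mathbf 1\{\mathcal U_i=\mathcal U\},\qquad\hat{\mathsf M}_{\mathcal U}=\frac1N\sum_i\mathbf 1\{\mathcal U_i=\mathcal U\}\,\mathsf M_{\mathcal U}(\delta_{Y^i}).$$
Then
$$\hat S_N(P)=\sum_{\mathcal U}\Big(\langle\mathsf M_{\mathcal U}(P),\hat{\mathsf M}_{\mathcal U}\rangle-\tfrac12\hat\pi(\mathcal U)\|\mathsf M_{\mathcal U}(P)\|^2\Big).$$
All embeddings have norm at most one. Simultaneously for all $P$, we therefore have
$$|\hat S_N(P)-\bar S(P,\mathbb P_Y)|\le R_N:=\sum_{\mathcal U}\Big(\|\hat{\mathsf M}_{\mathcal U}-\pi(\mathcal U)\mathsf M_{\mathcal U}(\mathbb P_Y)\|+|\hat\pi(\mathcal U)-\pi(\mathcal U)|\Big).$$

Each of the two terms in a summand has second moment at most $\pi(\mathcal U)/N$. There are at most $4^n$ trees of size $n$, so
$$\mathbb ER_N\le\frac2{\sqrt N}\sum_{\mathcal U}\sqrt{\pi(\mathcal U)}\le\frac{2\sqrt{15}}{\sqrt N}\sum_{n\ge1}\Big(\frac{15}{16}\Big)^{n/2}\le\frac C{\sqrt N}.$$
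Changing one observation changes $R_N$ by at most $4/N$. The bounded differences inequality gives $R_N\le C\sqrt{\log N/N}$ with probability at least $1-1/N$.

On this event, every $P$ in Theorem 9 satisfies
$$\Delta(P,\mathbb P_Y)\le N^{-1/2}+2R_N\le N^{-1/3}$$
for $N\ge N_0$. Theorem 8 gives tracking with budget $c\log N$, and Corollary 5 gives the bound for barriers. ∎
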